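# Asymptotically Optimal Reversible Acceptance Rules for Hard Random k-SAT with Large k

Claude

*Autonomous unpublished manuscript*

## Abstract

An acceptance rule drives local search by deciding whether to keep a random flip, given only the numbers of violated clauses before and after it. We consider the problem of choosing the rule that minimizes the expected time to reach a solution of random $k$-SAT, for large $k$ and densities from any constant fraction of the satisfiability threshold up to the threshold. With $n$ variables and $m$ clauses, we show that with high probability, if the formula is satisfiable, the optimum over all reversible rules is
$$\exp\left(\frac{m}{2^k}-\Big(\frac12+o_k(1)\Big)\frac{\ln^2k}{k}\,n\right).$$
The lower bound holds even for rules tuned to the formula, and Simulated Annealing at the fixed temperature $\sqrt k$ attains it. We also show that irreversibility, memory and richer local features can at most double the second term, for methods that are chosen independently of the formula and restart every $nk^{o(\ln k)}$ flips. General irreversible rules without restarts remain open.

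## Introduction

A local search method for satisfiability is a Markov chain that is absorbed at the solutions, and its running time is the absorption time. Ermon et al. (2014) proposed to design such chains by optimization. They took the energy, that is, the number of violated clauses, as the only feature, and optimized a separate acceptance probability for every pair of energies. On small random $k$-SAT formulas, tuning to one instance gave sizable gains. Tuning to the whole ensemble gave almost nothing over Simulated Annealing (SA) at its best fixed temperature, and they suggested that SA leaves little room for improvement there. Their computations on these formulas reach 13 variables, which leaves a basic question open: *How fast is the best acceptance rule on large random formulas, and is SA that rule?*

Polynomial-time algorithms are known up to densities of about $2^k\ln k/k$ (Coja-Oghlan 2010), far below the threshold $2^k\ln2-O(k)$ (Achlioptas and Peres 2004). Near the threshold, algorithms are compared by their *savings*: an algorithm has savings $t$ if it beats blind sampling by a factor $e^{tn}$. The analysis of Schöning (1999) gives savings of order $1/k$, and Vyas (2018) obtained order $\ln k/k$ on random formulas. The best result we know is due to Lincoln and Yedidia (2020), who search exhaustively around sampled assignments of low energy. With their parameters, the savings are about $0.09\ln^2k/k$. In the other direction, Coja-Oghlan, Haqshenas, and Hetterich (2017) proved that one particular chain, the focused random walk, needs $\exp(n/k^2)$ steps. We know of no matching bounds for SA in this regime, nor for the design problem.

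We determine the optimal savings of reversible rules for large $k$. SA at temperature $\sqrt k$ has savings at least $(\frac12-o(1))\ln^2k/k$, with or without restarts (Theorem 1), which exceeds the guarantee of the specialized algorithm above. Measured by expected absorption time, no reversible rule improves the constant $\frac12$, even if it is designed with full knowledge of the formula (Theorem 2). This covers every fixed temperature, multicanonical weights (Berg and Neuhaus 1992), and optimized ensembles (Trebst, Huse, and Troyer 2004).

We then allow irreversible rules, memory, and clause-level features such as make and break counts. If the method is independent of the formula and restarts every $nk^{o(\ln k)}$ flips, its savings are at most $(1+o(1))\ln^2k/k$ (Theorem 3). SA thus achieves asymptotically at least half of the savings available in this much larger class.

## Random Formulas and Acceptance Rules

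Fix $\gamma\in(0,1)$. The formula $F$ has $m=\lfloor\alpha n\rfloor$ independent uniformly random clauses, each on $k$ distinct variables, where
$$\gamma\,2^k\ln2\le\alpha\le2^k\ln2. \tag{1}$$
Let $E(x)$ be the number of clauses violated by $x\in\{0,1\}^n$, let $S=\{x:E(x)=0\}$, and let $u$ be the uniform distribution on $\{0,1\}^n$. We write
$$M=\alpha2^{-k}n,\qquad \mu=2^ne^{-M},\qquad s=\frac{\ln^2k}{k},\qquad \rho_j=\Big(1-\frac jn\Big)^k.$$
Note that $\gamma n\ln2\le M\le n\ln 2$.

Throughout, $k$ is sufficiently large in terms of $\gamma$, and $n$ is sufficiently large in terms of $k$. The symbols $o,O,\Omega$ refer to $k\to\infty$ and are uniform over (1). Factors polynomial in $n$ are absorbed into $e^{n/k}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c_kn}$ for some $c_k>0$. By Markov's inequality, a nonnegative variable is w.o.p. at most $e^{n/k}$ times its mean. By Stirling's formula,
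$$\binom nj=e^{(1/2+o(1))sn}\quad\text{when}\quad j=\Big(\frac12+o(1)\Big)\frac{n\ln k}{k}. \tag{2}$$

**Definition 1.** *A **single-flip chain** is a Markov chain $P$ on $\{0,1\}^n$ that changes at most one variable per step. Its absorption time $\tau$ is the first time it is in $S$, and $f(P)$ is the expectation of $\tau$ from the initial distribution $u$. An **acceptance rule** $\theta$ defines the chain with $P(x,y)=\theta(E(x),E(y))/n$ for neighbors $x,y$, where $0\le\theta\le1$. The rule is **reversible** if there are weights $w(a)>0$ with $w(a)\theta(a,b)=w(b)\theta(b,a)$ for all $a,b\ge1$.*

SA at temperature $T$ is the reversible rule $\theta(a,b)=\min\{1,e^{(a-b)/T}\}$.

**Lemma 1** (Achlioptas and Coja-Oghlan 2008; see Vyas 2018, Lemma 2.2). *If $\alpha<2^k\ln2-k$, then with probability tending to one as $n\to\infty$,*
$$|S|\ge2^n(1-2^{-k})^m\exp(-O(k2^{-k})n).$$

Call $F$ *rich* if $|S|\ge\mu e^{-n/k}$. For $\alpha\ge(1-1/k)2^k\ln2$, every satisfiable formula is rich. For smaller $\alpha$, Lemma 1 applies. So with probability tending to one, $F$ is either unsatisfiable or rich, and in the second case blind sampling takes expected time $2^n/|S|=e^{M+O(n/k)}$.

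**Poisson model.** We carry out the proofs in a more convenient model. A clause is a pair $c=(I,b)\in[n]^k\times\{0,1\}^k$, and $x$ violates it if $x_I=b$. The multiplicities $N_c$ of the clauses are independent Poisson variables of mean $\lambda=M/n^k$. The *intensity* of a set of clauses is the sum of these means. The clauses violated by one assignment have intensity $M$, and those violated by both of two assignments at distance $j$ have intensity $M\rho_j$.

We recover $F$ by conditioning on exactly $m$ clauses, none with a repeated variable. For fixed $k$ this event has probability of order $n^{-1/2}$. Statements that hold w.o.p. therefore carry over to $F$.

Let $\Pr_\sigma$ and $\mathbb E_\sigma$ denote conditioning on $\sigma\in S$. This sets the multiplicities of the clauses violated by $\sigma$ to zero and leaves the others unchanged. Hence $\mathbb E_\sigma E(x)=M(1-\rho_j)$ when $x$ is at distance $j$ from $\sigma$. For any $\varphi\ge0$ we have the usual planting bound
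$$\mathbb E\sum_{\sigma\in S}\varphi(F,\sigma)\le\mu\max_\sigma\mathbb E_\sigma\varphi(F,\sigma). \tag{3}$$

**Lemma 2.** *Let $Y=\sum_cy_cN_c$, where the $N_c$ are independent Poisson variables with means $\lambda_c$, and let $V\ge\sum_c\lambda_cy_c^2e^{|y_c|/2}$. For $|t|\le1/2$ and $0\le r\le V$,*
$$\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2V},\qquad \Pr[|Y-\mathbb EY|\ge r]\le2e^{-r^2/(4V)}.$$

*Proof.* The logarithm of the first expectation is $\sum_c\lambda_c(e^{ty_c}-1-ty_c)$, and $e^z-1-z\le z^2e^{|z|}$. For the tails, take $t=\pm r/(2V)$. □

## Absorption Time of Simulated Annealing

In this section $\beta=1/\sqrt k$, and $P$ is SA at temperature $\sqrt k$. As Lincoln and Yedidia (2020) observed, the energy stays unusually low up to a distance of order $n\ln k/k$ from a solution. We show that SA can follow this slope from the distance
$$d=\max\{j:\rho_j\ge\eta\},\qquad\text{where }\eta=\frac{\ln^3k}{\sqrt k}.$$
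Note that $d=(\frac12+o(1))n\ln k/k$.

**Definition 2.** *A **ray** from $\sigma$ is a path $\sigma=x_0,x_1,\dots,x_n$ that flips every variable once. Let $\Lambda(x)=1-P(x,x)$. The ray is **good** if*

1. *$E(x_j)\le M(1-\rho_j)+n\ln k/\sqrt k$ for all $j$;*
2. *$\beta\sum_{j=1}^d\max\{0,E(x_{j-1})-E(x_j)\}\le5d$; and*
3. *$\Lambda(x_j)+1/k\le\ln k/k$ for $1\le j\le d$.*

**Lemma 3.** *W.o.p., if $F$ is rich, then at least $3/4$ of all rays from solutions are good.*

*Proof.* We show that under $\Pr_\sigma$ a fixed ray is bad with probability at most $e^{-3n/k}$. By (3), the fractions of bad rays, summed over $\sigma\in S$, are then w.o.p. at most $\mu e^{-2n/k}$. This is less than $|S|/4$ when $F$ is rich.

By Lemma 2 with $V=2n$, condition 1 fails with probability at most $2ne^{-sn/8}$.

For condition 2, fix $J\subseteq[d]$ and let $Y=\sum_{j\in J}(E(x_{j-1})-E(x_j))$, so that $\mathbb E_\sigma Y\le0$. The indices at which a ray violates a given clause form an interval, so every coefficient $y_c$ is in $\{-1,0,1\}$. The clauses with $y_c\ne0$ have intensity at most $2dM(1-\rho_1)\le2dk\ln2$. Lemma 2 with $V=3dk$ gives $\mathbb E_\sigma e^{\beta Y}\le e^{3d}$. A union bound over $J$ shows that condition 2 fails with probability at most $2^de^{-2d}\le e^{-d}$.

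For condition 3, fix $x=x_j$ with $j\le d$, and let $x^i$ be $x$ with variable $i$ flipped. Call $i$ *outward* if $x$ and $\sigma$ agree on it. For a set $G$ of $\lceil n/k\rceil$ outward variables, let $Y=\sum_{i\in G}(E(x^i)-E(x))$. Then
$$\mathbb E_\sigma Y=|G|M(\rho_j-\rho_{j+1})\ge M\rho_{j+1}\ge M\eta/2.$$
A clause satisfied by $x$ has $y_c\in\{0,1\}$, and those with $y_c=1$ have intensity at most $|G|Mk/n\le2M$. For a uniformly chosen clause violated by $x$, $|y_c|$ is dominated by a binomial variable with mean $k|G|/n\le2$. We can therefore take $V=O(n)$, and
$$\Pr\nolimits_\sigma[Y\le M\eta/4]\le e^{-\Omega(\eta^2n)}.$$
There are $e^{O(n\ln k/k)}$ choices of $j$ and $G$, so a bound of the same form holds for the union of these events.

Outside this union, fewer than $n/k$ outward flips at $x_j$ change the energy by an amount at most $M\eta/(4\lceil n/k\rceil)$. Each remaining outward flip is accepted with probability at most $e^{-\Omega(\ln^3k)}\le1/k$. Thus $\Lambda(x_j)\le d/n+2/k$, which gives condition 3. The three failure probabilities sum to less than $e^{-3n/k}$. □

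**Theorem 1.** *Assume (1), and let $P$ be SA at temperature $\sqrt k$. W.o.p., if $F$ is rich, then*

*(a) $f(P)\le\exp(M-(\frac12-o(1))sn)$; and*

*(b) a run of $\lceil n\ln k\rceil$ steps from $u$ finds a solution with probability at least $\exp(-M+(\frac12-o(1))sn)$.*

*Proof.* We begin with (b), letting the chain continue after it visits $S$. For a good ray, consider the event that the chain starts at $x_d$ and moves to $x_{d-1},\dots,x_0$ in turn, with fewer than $k$ rejections before each move. This takes at most $kd\le n\ln k$ steps. Since $(1-\Lambda)^k\le1/(1+k\Lambda)$, we have $\sum_{i<k}(1-\Lambda)^i\ge1/(\Lambda+1/k)$. By conditions 2 and 3, the event has probability at least
$$2^{-n}n^{-d}e^{-5d}(k/\ln k)^d.$$
Different segments $(x_0,\dots,x_d)$ give disjoint events. Each solution starts at least $(n/2)^d$ segments, and by Lemma 3 at least $3/4$ of all segments extend to good rays. The success probability is therefore at least
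$$\frac34\,\frac{|S|}{2^n}\Big(\frac{k}{2e^5\ln k}\Big)^d\ge e^{-M+(1/2-o(1))sn}.$$

For (a) we use a path argument in the style of Diaconis and Stroock (1991). Let $Z=\sum_xe^{-\beta E(x)}$ and $\pi(x)=e^{-\beta E(x)}/Z$. Give the edge $xy$ the conductance $\omega_{xy}=\frac1ne^{-\beta\max\{E(x),E(y)\}}$. Let $h(x)$ be the expected absorption time from $x$, and write $\nu(h)$ for the mean of $h$ under a distribution $\nu$. Since $h=0$ on $S$ and $h-Ph=1$ elsewhere,
$$\sum_{\text{edges }xy}\omega_{xy}(h(x)-h(y))^2=Z\pi(h). \tag{4}$$
Markov's inequality, applied to $\sum_xe^{E(x)}$ and to $Z$, shows that w.o.p.
$$\max_xE(x)\le2n,\qquad Z\le2^ne^{-\beta M+2n/k}. \tag{5}$$

The Poincaré inequality of the cube gives $\mathrm{Var}_u(h)\le2^{-n}\sum_{xy}(h(x)-h(y))^2$. By (4), (5) and $Z\le2^n$, this is at most $ne^{2\beta n}\pi(h)$. Thus every distribution $\nu\le e^{2\beta n}u$, including $\pi$, satisfies
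$$|\nu(h)-u(h)|\le\sqrt{ne^{6\beta n}\pi(h)}. \tag{6}$$

Draw a uniform solution, a uniform ray from it, and an independent $J\sim\mathrm{Bin}(n,1/2)$. Then $x_J$ has law $u$. Let $\nu$ be its law conditioned on the ray being good and $J\le2n/3$. This event has probability at least $1/2$, so $\nu\le2u$. By condition 1, the $j$-th edge of a good ray has conductance at least
$$\omega_j=\tfrac1n\exp(-\beta M(1-\rho_j)-n\ln k/k).$$
Let $\kappa_j$ be the probability that two independent unconditioned draws have the same $x_j$. It bounds the probability that they have the same $j$-th directed edge. Summing the increments of $h$ along the ray, and applying Cauchy–Schwarz and (4) for each $j$, we obtain
$$\nu(h)\le2\sum_{1\le j\le2n/3}\sqrt{2Z\pi(h)\kappa_j/\omega_j}. \tag{7}$$

To bound $\kappa_j$, let $i$ be the distance between two independent uniform vectors of Hamming weight $j$. Two assignments at distance $i$ are both solutions with probability $e^{-2M+M\rho_i}$. Hence
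$$\mathbb E[|S|^2\kappa_j]=\mu^22^{-n}\,\mathbb E_i\,e^{M\rho_i}.$$
Each value of $i$ has probability at most $\binom ni/\binom nj$. Moreover, $\rho_i\le1/2$ for $i\ge n/k$, and $\rho_i\le1-ki/(2n)$ for $i\le n/k$. So
$$\mathbb E_i\,e^{M\rho_i}\le e^{M/2}+\frac{e^M(1+e^{-Mk/(2n)})^n}{\binom nj}\le e^{M/2}+\frac{e^{M+n/k}}{\binom nj}.$$
By Markov's inequality and (5), w.o.p. a rich formula satisfies, for all $j$,
$$\frac{Z\kappa_j}{\omega_j}\le e^{o(sn)}\Big(e^{M/2}+\frac{e^{M-\beta M\rho_j}}{\binom nj}\Big).$$

If $j\le d$, then $\beta M\rho_j\ge\beta M\eta\ge sn$. If $d\le j\le2n/3$, then $\binom nj\ge\binom nd$, and (2) applies. Thus (7) gives $\nu(h)\le\sqrt{K\pi(h)}$ for some $K=\exp(M-(\frac12-o(1))sn)$.

Since $ne^{6\beta n}\le K$, applying (6) to $\nu$ and then to $\pi$ gives $u(h)\le2\sqrt{K\pi(h)}$ and $\pi(h)\le3\sqrt{K\pi(h)}$. Therefore $\pi(h)\le9K$ and $f(P)=u(h)\le6K$. □

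## Optimality among Reversible Rules

The lower bound needs less than reversibility.

**Definition 3.** *A single-flip chain is **balanced** if there are weights $w(a)>0$ such that*
$$\sum_{x\notin S}w(E(x))P(x,y)\le w(E(y))\quad\text{for all }y\notin S.$$

Every reversible rule gives a balanced chain. So does every single-flip chain whose stationary distribution is a positive function of the energy, whatever information its transitions use.

The weights are arbitrary, so a small set separating the solutions from the rest of the cube need not be a bottleneck: the designer can put enormous weight on the energies that occur in it. We will build a separating set whose energies are also common elsewhere in the cube. First we count the assignments of each energy, combining a second moment with concentration as in Frieze (1990).

**Lemma 4** (Bobkov and Ledoux 1998; Wu 2000). *Let $\Phi$ be a function of independent Poisson variables $N_c$ of mean $\lambda$, and let $D_c\Phi$ be its change when $N_c$ increases by one. If $|D_c\Phi|\le1$ and $\lambda\sum_c(D_c\Phi)^2\le n$ everywhere, then for all $r>0$,*
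$$\Pr[|\Phi-\mathbb E\Phi|\ge r]\le2\exp\Big(-\frac r4\ln\Big(1+\frac r{2n}\Big)\Big).$$

**Lemma 5.** *W.o.p., every integer $a$ with $|a-M|\le M/4$ satisfies*
$$|\{x:E(x)=a\}|\ge2^n\exp\big(-(a-M)^2/M-n/k\big).$$

*Proof.* Fix $z\in[2/3,4/3]$ and let $Z_z=\sum_xz^{E(x)}$, whose mean is $2^ne^{M(z-1)}$. For $J\sim\mathrm{Bin}(n,1/2)$,
$$\frac{\mathbb EZ_z^2}{(\mathbb EZ_z)^2}=\mathbb E\,e^{M(z-1)^2\rho_J}\le e^{(3/4)^kn}+1,$$
because $M(z-1)^2\le n/8$ and $\Pr[J\le n/4]\le e^{-n/8}$. By the Paley–Zygmund inequality, $Z_z\ge\frac12\mathbb EZ_z$ with probability at least $\frac18e^{-(3/4)^kn}$.

Let $q_c$ be the probability that $c$ is violated under the distribution $z^{E(x)}/Z_z$. Then $|D_c\ln Z_z|=|\ln(1+(z-1)q_c)|\le q_c$, and $\lambda\sum_cq_c^2\le\lambda\sum_cq_c=M$. Lemma 4 with $r=k^{-5}n$ bounds the deviation probability of $\ln Z_z$ by $e^{-\Omega(k^{-10})n}$, which is smaller than the Paley–Zygmund bound. It follows that w.o.p.
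$$Z_z\ge e^{-3k^{-5}n}\,\mathbb EZ_z.$$

The terms of $Z_z$ with $|E(x)-zM|>k^{-2}n$ have expected sum
$$\mathbb EZ_z\cdot\Pr[|\mathrm{Poisson}(zM)-zM|>k^{-2}n]\le e^{-\Omega(k^{-4})n}\,\mathbb EZ_z.$$
So w.o.p. they contribute at most half of $Z_z$. Each other term is at most $z^{zM}e^{k^{-2}n}$. Since $z\ln z-z+1\le(z-1)^2$, at least $2^n\exp(-M(z-1)^2-O(k^{-2})n)$ assignments have energy within $k^{-2}n$ of $zM$.

Apply this with $zM=a\pm2k^{-2}n$, for each of the at most $n$ values of $a$. Both $\{E\le a\}$ and $\{E>a\}$ then have at least
$$L_a=2^n\exp(-(a-M)^2/M-O(k^{-2})n)$$
elements. By the edge-isoperimetric inequality of the cube, there are at least $L_a$ edges $xy$ with $E(x)\le a<E(y)$.

It remains to reach energy exactly $a$. Call a clause of the formula *isolated* if its variables are distinct and occur in no other clause. For fixed $k$, the expected number of isolated clauses is linear in $n$. Replacing one clause changes this number by at most $2k+2$, so by the bounded differences inequality, applied given the number of clauses, it is linear w.o.p. Choose $\varepsilon=\varepsilon(k)>0$ so small that, with $r=\lceil\varepsilon n\rceil$, there are w.o.p. at least $2r$ isolated clauses, and a ball of radius $kr$ has at most $e^{k^{-2}n}$ points. W.o.p. no variable occurs in more than $r$ clauses, so $E(y)-E(x)\le r$ on each of our edges.

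If $x$ satisfies at least $r$ isolated clauses, we raise its energy to $a$ by violating some of them. Otherwise $y$ violates at least $r$ isolated clauses, and we lower its energy to $a$ by satisfying some of them. Either way at most $kr$ variables change. Each assignment of energy $a$ arises from at most $ne^{k^{-2}n}$ edges, and the lemma follows. □

**Walls around solutions.** Set
$$\ell=\lceil(\ln k)^{1/3}\rceil,\quad g=\lceil2\ell n/k\rceil,\quad d_1=\min\{j:\rho_j\le k^{-1/2}\},\quad d_2=d_1+\ell g.$$
Both $d_1$ and $d_2$ are $(\frac12+o(1))n\ln k/k$. The *shell* of $\sigma$ consists of the assignments whose distance from $\sigma$ is in $[d_1,d_2]$. A *crossing* is a path in the shell from distance $d_1$ to distance $d_2$. Let
$$\Delta_\sigma=\max_{\text{crossings}}\ \min_{x\text{ on the crossing}}|E(x)-M|.$$
The *wall* of $\sigma$ is the set of $x$ in its shell with $|E(x)-M|\le\Delta_\sigma$. By construction, every crossing meets the wall. Let $W$ be the union of the walls of all solutions, and let $W_a=\{x\in W:E(x)=a\}$.

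A shell contains many assignments of unusual energy, but they rarely form a whole crossing. We prove this by a first moment over tuples of separated points, a device from the literature on overlap structures (Rahman and Virág 2017; Gamarnik and Sudan 2017; Coja-Oghlan, Haqshenas, and Hetterich 2017).

**Lemma 6.** *W.o.p., $W_a$ is empty whenever $|a-M|>M/4$, and for all other $a$,*
$$|W_a|\le\mu\exp\Big(\big(\tfrac12+o(1)\big)sn-\frac{\sqrt\ell\,(a-M)^2}{32n}\Big).$$

*Proof.* We claim that for $0\le\Delta\le n$,
$$\Pr\nolimits_\sigma[\Delta_\sigma\ge\Delta]\le\exp\big(sn-\ell\Delta^2/(32n)\big). \tag{8}$$
The right side exceeds one if $\Delta<2n/\sqrt k$, so assume $\Delta\ge2n/\sqrt k$.

Take a crossing on which $|E-M|\ge\Delta$ throughout. Let $z_0$ be its first vertex, and for $0\le i<\ell$ let $z_{i+1}$ be its last vertex within distance $g$ of $z_i$. As $z_i$ is within $d_1+ig$ of $\sigma$, the end of the crossing is at distance at least $g$ from $z_i$. Consecutive points $z_i$ are therefore at distance exactly $g$, and all pairs are at distance at least $g$. Let $\xi_i$ be the sign of $E(z_i)-M$ for $1\le i\le\ell$. Since $\ell g\ln(en/g)=o(sn)$, the number of possible sequences of points and signs is at most
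$$2^\ell\binom n{d_1}\binom ng^\ell\le\tfrac12e^{sn}.$$

Fix such a sequence and let $Y=\sum_{i=1}^\ell\xi_iE(z_i)$. Each $\mathbb E_\sigma E(z_i)$ is within $n/\sqrt k$ of $M$, so the event in question forces $Y-\mathbb E_\sigma Y\ge\ell\Delta/2$. Clauses violated by exactly one of $z_1,\dots,z_\ell$ have $|y_c|=1$ and intensity at most $\ell M$. Clauses violated by several have $|y_c|\le\ell$ and intensity at most $\ell^2M\rho_g\le\ell^2Me^{-2\ell}$. Lemma 2 applies with $V=2\ell n$ and bounds the probability by $2e^{-\ell\Delta^2/(32n)}$. This proves (8).

Take $\Delta=M/4$ in (8). Since $\ell\to\infty$ and $\mu\le2^n$, (3) shows that w.o.p. no solution has $\Delta_\sigma\ge M/4$. This gives the first assertion. For the second, (2) and (3) give
$$\mathbb E|W_a|\le\mu\,e^{(1/2+o(1))sn}\max_\sigma\Pr\nolimits_\sigma[\Delta_\sigma\ge|a-M|].$$
Every probability $p$ satisfies $p\le p^{1/\sqrt\ell}$. Combining this with (8) and Markov's inequality finishes the proof. □

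**Theorem 2.** *Assume (1). W.o.p., every balanced chain $P$, even one chosen after seeing $F$, satisfies*
$$f(P)\ge\exp\big(M-(\tfrac12+o(1))sn\big).$$

*Proof.* We may assume $S\ne\emptyset$. Let $B$ be the set of assignments within distance $d_2$ of $S$. By (2) and Markov's inequality, w.o.p. $|B|\le2^ne^{-M/2}$. Fix a formula satisfying this bound and Lemmas 5 and 6. None of these conditions involves $P$.

Let $w$ be the weights of $P$, and choose $a$ to maximize $w(a)|W_a|$. Then $|a-M|\le M/4$. The set $A=\{x:E(x)=a\}\setminus B$ satisfies
$$|A|\ge2^{n-1}\exp(-(a-M)^2/M-n/k).$$
Start the chain $(X_t)$ uniformly in $A$. By induction on $t$, balance gives
$$\Pr[X_t=y,\ \tau>t]\le\frac{w(E(y))}{w(a)|A|}\quad\text{for all }y\notin S.$$
At most $n$ energies occur in $W$, so the choice of $a$ gives $\Pr[X_t\in W,\ \tau>t]\le n|W_a|/|A|$.

Before it is absorbed at a solution, the chain must traverse a crossing of that solution's shell, and hence visit $W$. Thus $\Pr[\tau\le t]\le tn|W_a|/|A|$, and the expected absorption time from $A$ is at least $|A|/(4n|W_a|)$. A uniform start lies in $A$ with probability $|A|/2^n$. Therefore
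$$f(P)\ge\frac{|A|^2}{4n2^n|W_a|}\ge\exp\Big(M-\big(\tfrac12+o(1)\big)sn+(a-M)^2\Big(\frac{\sqrt\ell}{32n}-\frac2M\Big)\Big).$$
The last term is nonnegative for large $k$. □

Combining the two theorems with Lemma 1 gives the value of the design problem.

**Corollary 1.** *Assume (1). With probability tending to one as $n\to\infty$, either $F$ is unsatisfiable, or both the infimum of $f$ over reversible rules and the value of $f$ for SA at temperature $\sqrt k$ equal $\exp(M-(\frac12+o(1))sn)$.*

## Irreversible Rules and Richer Features

Without balance there is no known measure to compare with. For restarted search we use a different limitation: one run sees only part of the formula. A *query algorithm* adaptively asks for multiplicities $N_c$ and then outputs an assignment. Its randomness, memory and computation are unrestricted.

The next lemma bounds how many assignments a set of queries can examine in depth. Its proof adapts the chain rule argument for sampling entropy of Nisan and Zuckerman (1996).

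**Lemma 7.** *Let $Q\ge1$ with $\ln Q=o(\ln^2k)$, and let $\mathcal Q$ be a set of at most $Qn^k$ clauses. Let $U$ be the set of assignments that violate at least $n^k/k$ clauses of $\mathcal Q$. Then $|U|\le e^{(1+o(1))sn}$.*

*Proof.* Fix $\varepsilon>0$. For $x\in U$, a sequence $J$ of fewer than $k$ variables, and a variable $i$, let $p(x,J,i)$ be the fraction of $\{y\in U:y_J=x_J\}$ that agrees with $x$ on $i$. Put
$$\psi(x,J,i)=\min\{\ln k,\,-\ln p(x,J,i)\}.$$
Fix $J$ and a pattern $b$ for $x_J$. Then $e^{-\psi(x,J,i)}$ depends only on the value of variable $i$, and its sum over the possible values is at most $1+1/k$. Hence
$$\sum_{x\in U:\,x_J=b}\exp\Big(-\sum_i\psi(x,J,i)\Big)\le(1+1/k)^n.$$
Call $x$ *predictable* if $\sum_i\psi(x,J,i)\le(1+\varepsilon)sn$ for some $J$. There are at most $k(2n)^ke^{n/k+(1+\varepsilon)sn}$ predictable points. It suffices to show that, for large $k$, they make up at least half of $U$. Suppose they do not.

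Fix an unpredictable $x$, draw $I=(i_1,\dots,i_k)$ uniformly, and let
$$\Psi=\sum_{t=1}^k\psi(x,(i_1,\dots,i_{t-1}),i_t).$$
Each term lies in $[0,\ln k]$ and has mean at least $(1+\varepsilon)s$ given the earlier indices. Choose $v>0$ with $(1-e^{-v})(1+\varepsilon)=1+\varepsilon/2$. Convexity gives
$$\mathbb E\,e^{-v\Psi/\ln k}\le\Big(1-\frac{(1+\varepsilon/2)s}{\ln k}\Big)^k\le k^{-1-\varepsilon/2}.$$
For $L=\ln(8kQ)=o(\ln^2k)$, it follows that $\Pr[\Psi\le L]\le k^{-1-\varepsilon/2+o(1)}\le1/(2k)$. On the other hand, $(I,x_I)\in\mathcal Q$ with probability at least $1/k$. Drawing $x$ uniformly from $U$ as well, we obtain
$$\Pr[(I,x_I)\in\mathcal Q\text{ and }\Psi>L]\ge\frac1{4k}.$$

By the chain rule, $\Psi>L$ implies that less than a fraction $e^{-L}$ of $U$ has the pattern $x_I$ on $I$. Each clause of $\mathcal Q$ thus contributes at most $n^{-k}e^{-L}$ to this probability. The total is at most $Qe^{-L}=1/(8k)$, a contradiction. □

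**Theorem 3.** *Assume (1). Fix, independently of $F$, an algorithm that makes at most $Qn^k$ queries, where $Q\ge1$ and $\ln Q=o(\ln^2k)$. W.o.p. over $F$, it outputs a solution with probability at most $\exp(-M+(1+o(1))sn)$.*

*Proof.* At the cost of $n^k$ further queries, we may assume that the algorithm queries every clause violated by its output. Say that $\sigma$ becomes *exposed* at the first moment when $\lceil n^k/k\rceil$ distinct clauses violated by it have been queried. Given the history up to that moment, the unqueried multiplicities are still independent Poisson variables. So the conditional probability that $\sigma\in S$ is at most
$$e^{-M(1-1/k)+\lambda}\le e^{-M+n/k}.$$
The output is always exposed, and by Lemma 7 every execution exposes at most $e^{(1+o(1))sn}$ assignments. The success probability, averaged over $F$, is therefore at most
$$e^{-M+n/k}\sum_\sigma\Pr[\sigma\text{ becomes exposed}]\le e^{-M+(1+o(1))sn}.$$
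Markov's inequality completes the proof. □

**Restarted local search.** Fix a constant $r$. Consider a method that starts from $u$, flips one variable at a time, and sees all clauses with at most $r$ true literals under its current assignment. This view costs at most $(k+1)^rn^k$ queries at the start, and at most $(k+1)^rkn^{k-1}$ more per flip.

Already $r=1$ determines the energy and all make and break counts. The class thus contains every acceptance rule, reversible or not, and every cooling schedule. It also contains tabu search, WalkSAT (Selman, Kautz, and Cohen 1993) and probSAT (Balint and Schöning 2012).

**Corollary 2.** *Assume (1). Fix such a method independently of $F$, and repeat it in independent runs of at most $nk^{o(\ln k)}$ flips. W.o.p., the expected number of runs needed to find a solution is at least $\exp(M-(1+o(1))sn)$.*

By Theorem 1(b), restarted SA belongs to this class and has savings at least $(\frac12-o(1))s$. The best savings in the class are therefore of order exactly $\ln^2k/k$.

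## Conclusion

For large $k$ and densities in the range (1), we determined to leading order the best savings that a reversible acceptance rule can achieve in expected absorption time on random $k$-SAT. SA at temperature $\sqrt k$ achieves them, and tuning the rule to the instance affects only lower order terms of the exponent. This proves an asymptotic form of the observation of Ermon et al. (2014) for reversible rules. For frequently restarted methods chosen independently of the formula, it holds up to a factor of two in the savings, even with clause-level features.

Our error terms decay slowly, so the results say nothing about the small values of $k$ used in their experiments. We have not bounded chains that are neither balanced nor frequently restarted. We also do not know whether an efficient restarted method can improve the constant $\frac12$.
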